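# The Price of Fork-Join: A Tight Time–Cache Tradeoff for Black-Box Alignment and Stencil Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive fork-join algorithms for dynamic programming use caches of every size well, but they have long critical paths. The Nested Dataflow model was introduced to shorten those paths. This leaves open whether a better fork-join algorithm could do the same.

We settle the question for alignment and stencil recurrences of side $n$ in any fixed dimension, when the update function is a black box and its results are indivisible. Let $\varepsilon_j\le 1$ be the ratio of the optimal number of cache misses to the actual number, at the $j$-th of a geometric sequence of cache sizes. Every work-efficient fork-join algorithm with time (span) $T_\infty$ satisfies
$$\sum_j\varepsilon_j=O(\log(2T_\infty/n)).$$
This holds even if the algorithm recomputes values and its scheduler knows the cache. Conversely, for tall caches, every sequence $(\varepsilon_j)$ is attained up to a constant factor in time $n\,2^{O(1+\sum_j\varepsilon_j)}$.

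In this model, optimal cache complexity therefore forces a work-efficient fork-join algorithm to take time $n^{1+\Omega(1)}$, whereas dataflow takes $O(n)$. Linear time costs such an algorithm exactly a $\Theta(\log n)$ factor in cache misses.

## I. Introduction

A dynamic programming (DP) recurrence prescribes only a partial order on the cells of its table. A parallel algorithm should keep the critical path of this order short, and should also finish its work on data before the data leave the cache.

Two approaches pursue both goals without knowing the cache size. Cache-oblivious parallel (COP) algorithms [4, 5, 6] divide the table recursively and compose the parts in series or in parallel. For edit distance, the four quadrants take three rounds. The time is then $\Theta(n^{\log_2 3})$, although every dependency chain has length $O(n)$. The Nested Dataflow (ND) method [2, 3] adds a construct for partial dependency and restores linear time.

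Tang [1] carries ND over to the GAP problem, whose COP algorithm has the same three-round recursion. That paper attributes the super-linear time of COP algorithms partly to their control dependencies. Such comparisons are with particular fork-join algorithms, and they do not show that a new construct is needed. Indeed, Blelloch and Gu [7] reach linear time without one for the 1D problem and for all-pairs shortest paths.

We show that the loss is unavoidable for the basic recurrences with $O(1)$ dependency, and we determine its size.

**Problems:** Fix $d\ge1$ and put $k=d+1$. Let $n$ be a power of two and $[n]=\{1,\dots,n\}$. Write $e_a$ for a unit vector and $\mathbf 1$ for the all-ones vector. Hidden constants may depend on $d$.

- **P1 (alignment).** Given the cells that have a zero coordinate, compute
$$D[z]=f_z\big(D[z-e]: e\in\{0,1\}^k,\ e\neq0\big),\qquad z\in[n]^k.$$
The case $k=2$ includes the usual recurrences for edit distance, longest common subsequence, and GAP with linear gap costs.

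- **P2 (stencil).** Given $D[x,0]$, and with $D[x,t]=0$ for $x\notin[n]^d$, compute
$$D[x,t]=f_{x,t}\big(D[x,t-1],\ D[x\pm e_a,t-1]:a\in[d]\big),\qquad x\in[n]^d,\ t\in[n].$$

As in [1], the functions take $O(1)$ time and access no memory besides their arguments. We treat them as black boxes. Methods that exploit the algebra of a particular $f$, such as $(\min,+)$ closure [10, 11], are outside our lower bound.

For a cache of size $M\le n^d$ with lines of size $B$, the optimal serial bound [4, 5, 9] has order
$$Q^*=\frac{n^k}{B\,M^{1/d}}.$$
If an algorithm incurs $Q$ misses at $M=2^{jd}$, its *efficiency* at scale $j$ is $\varepsilon_j=\min(1,Q^*/Q)$. Here $0\le j\le\log n$.

**Our Results (Fig. 1):**

1. *Upper bound (Theorem 4).* For tall caches, any prescribed efficiencies are attained up to a constant factor by a work-efficient fork-join algorithm with time $n\,2^{O(1+\sum_j\varepsilon_j)}$. For a cache overhead of $O(c)$, this reduces the excess in the time exponent from $O(1/\log c)$ to $O(1/c)$.

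2. *Lower bound (Theorem 10).* Every black-box fork-join algorithm with work at most $bn^k$ has $\sum_j\varepsilon_j=O(b\log(2T_\infty/n))$. To our knowledge, this is the first proof that the polynomial advantage of ND over COP algorithms is inherent.

| Algorithm | Time | Cache misses |
|---|---|---|
| 2-way COP [4] | $O(n^{\log_23})$ | $O(Q^*)$ |
| $c$-way COP, $c\ge2$ | $O(n^{1+1/\log_2 c})$ | $O(cQ^*)$ |
| ND [2, 3] | $O(n)$ | $O(Q^*)$ |
| **Fork-join, Theorem 4** | $O(n^{1+O(1/c)})$ | $O(cQ^*)$ |
| **Fork-join, Theorem 4** | $O(n)$ | $O(Q^*\log n)$ |
| **Any fork-join, Theorem 10** | $\Omega(n^{1+\Omega(1/c)})$ | if at most $cQ^*$ at all scales |

*Fig. 1. Black-box algorithms with $O(n^2)$ work for P1 with $k=2$, where $Q^*=n^2/(BM)$. The first three rows count only evaluations of $f$ as time.*

## II. Theoretical Models

**Parallel Model:** A fork-join computation is built from single instructions by binary serial ($;$) and parallel ($\parallel$) composition. Write $u\prec v$ if the lowest common ancestor of $u$ and $v$ in the composition tree is a serial node with $u$ on its left. The work is the number of instructions. The time $T_\infty$ is the length of a longest $\prec$-chain.

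An *evaluation* of a cell is one instruction that applies its function. Each argument is an input or the result of an evaluation that precedes it in $\prec$. Results may be copied and moved, but each copy occupies a word. Every cell is evaluated at least once, and possibly many times.

Our lower bound charges only for evaluations. Our upper bound charges for all instructions, including forks.

**Memory Model:** We use the ideal-cache model [8], with registers counted as part of the cache. A *schedule* is any linear order extending $\prec$.

The upper bound uses the depth-first schedule and assumes a tall cache, $M\ge B^k$. The lower bound allows a different schedule, layout and line size at every scale. It therefore also covers any scheduler for processors that share a cache. If the cache is too small to run the algorithm, we set $\varepsilon_j=0$.

**The Nested Dataflow Model:** ND adds a construct that orders only some subtasks of one task before some subtasks of another [3]. With it, the order can be the data dependency itself. For P1 and P2 that order has depth at most $kn$, and the serial cache-oblivious algorithm is one of its schedules. So dataflow has linear time together with $\sum_j\varepsilon_j=\Theta(\log n)$.

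## III. The Time–Cache Tradeoff of Fork-Join Algorithms

### A. The Upper Bound

**Organization:** We recall the standard in-place storage (Lemma 1). We then give a procedure for one tile (Lemmas 2 and 3) and apply it recursively (Theorem 4).

It suffices to treat P1. For P2, the map $(x,t)\mapsto(x+t\mathbf 1,t)$ embeds the table in $[2n]^k$ with dependency vectors in $\{0,1,2\}^k$. Let each cell outside the image copy its predecessor in direction $\mathbf 1$. Grouping cells into cubes of side 2 then gives an instance of P1 with $O(1)$ words per cell.

#### 1) In-place storage

The *diagonal* of $z$ is $(z_1-z_k,\dots,z_d-z_k)$. Keep a row-major array $A$ of $O(n^d)$ entries that holds the latest value on each diagonal. Initially these are the input values.

**Lemma 1.** *If $\prec$ extends the dependency order, then evaluating each cell once, in place in $A$, is correct and race-free.*

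*Proof.* The writes to one entry form a dependency chain. The value $D[z-e]$ read by $z$ is overwritten only by the cell $z-e+\mathbf 1$. That cell either is $z$ or depends on $z$. ∎

#### 2) Moving cuts

Let $\varepsilon_0,\dots,\varepsilon_{\log n}\in(0,1]$ be given, with sum $S$. Let $j_1$ be a constant fixed later. Put $\eta_p=\varepsilon_{p+j_1}$, or $\eta_p=1$ if $p+j_1>\log n$. Choose $0=\ell_0<\dots<\ell_g=\log n$ greedily so that
$$\sum_{\ell_i<p\le\ell_{i+1}}\eta_p\le2 .$$
Then $g=O(1+S)$.

We tile the table recursively by cubes of sides $2^{\ell_g},\dots,2^{\ell_0}$. Consider one tile of side $2^{\ell_{i+1}}$. It has $r^k$ subtiles of side $s=2^{\ell_i}$, where $r=2^L$ and $L=\ell_{i+1}-\ell_i$.

Index the subtiles by $[r]^k$, and call their diagonals *tracks*. A subtile depends directly only on subtiles whose tracks are within $\ell_\infty$-distance 1 of its own. Each track has a counter of its finished subtiles. An unfinished subtile is *ready* if all its predecessors are finished, which can be read from $O(1)$ counters.

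Fix a constant $q_0$ with $2^{q_0}\ge192d$. If $L<q_0$, solve the $O(1)$ subtiles serially. Otherwise, for each *level* $q_0\le q\le L$, let $h_q$ be the least power of two that is at least
$$\max\Big\{2^{(q-q_0)/2},\ \max_{q_0\le q'\le q}2^{q'-q_0}\,\eta_{\ell_i+q'}\Big\}.$$
Then $h_{q_0}=1$, and $h_q$ divides $h_{q+1}$. Bounding the maxima by sums gives
$$\sum_q \frac{h_q}{2^q}\le 2\cdot2^{-q_0}(4+4)\le\frac1{12d}.\tag{1}$$

The tile is solved in $H=4kr$ steps. At level $q$ the tracks are cut at spacing $2^q$, and the cuts move every $h_q$ steps.

```
TILE
  set all counters to zero
  for θ = 0, h_L, 2h_L, ..., H − h_L in series:
      CUT(L, θ, the box (−r, r)^d of tracks)

CUT(q, θ, X)
  delete from X every track x with x_a ≡ 2θ (mod 2^q) for some a
  for each of the at most 3^d remaining boxes Y in parallel:
      PIECE(q, θ, Y)

PIECE(q, θ, Y)
  if q > q0:
      for θ' = θ, θ + h_(q−1), ..., θ + h_q − h_(q−1) in series:
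          CUT(q−1, θ', Y)
  else:
      list the subtiles on tracks of Y that are now ready
      solve each listed subtile, then increment its counter
```

A track on a cut makes no progress. However, the cuts move twice as fast as a dependency chain can, so no chain meets them often.

**Lemma 2.** *TILE is race-free, respects the dependencies, and finishes every subtile.*

*Proof.* Parallel pieces are separated by a deleted hyperplane. A piece writes only its own counters and reads only counters within distance 1 of its box. So there are no races on counters, and a bottom-level piece with parameter $\theta$ sees exactly the effects of the steps before $\theta$. Subtiles start only when ready, so Lemma 1 applies.

Call track $x$ *frozen* at step $\theta$ if
$$x_a\equiv2h_q\lfloor\theta/h_q\rfloor\pmod{2^q}\quad\text{for some } q \text{ and } a.$$
Step $\theta$ solves exactly the ready subtiles on unfrozen tracks.

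Suppose a subtile $z_{H-1}$ is unfinished after step $H-1$. Work backwards, keeping $z_\theta$ unfinished after step $\theta$. If its track $x(\theta)$ is frozen at step $\theta$, put $z_{\theta-1}=z_\theta$. Otherwise it had an unfinished predecessor before step $\theta$, which we take as $z_{\theta-1}$. The second case lowers the coordinate sum, so it occurs fewer than $kr$ times.

The integer $y_a(\theta)=2\theta-x_a(\theta)$ increases by 1, 2 or 3 at each step. If $(q,a)$ freezes $x(\theta)$, then $y_a(\theta)\bmod2^q<2h_q$. This happens at most $(3H/2^q+2)\,2h_q$ times. By (1) and $2^q\le r$, the number of frozen steps is at most
$$d(6H+4r)\sum_q h_q/2^q\le H/2+r/3.$$
Hence $H<kr+H/2+r/3$, which contradicts $H=4kr$. ∎

**Lemma 3.** *TILE makes $O(r^k/(2^{qd}h_q))$ calls at level $q$. Apart from its subtiles it does $O(r^k)$ work. If a subtile takes time $T'\ge1$, then TILE takes time $O(rT')$.*

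*Proof.* In each of the $H/h_q$ windows of level $q$, the levels $q,\dots,L$ delete $O(r/2^q)$ positions per coordinate. This leaves $O((r/2^q)^d)$ boxes, which gives the first two claims. A chain passes through $O(H)$ subtiles and through $O(H/h_q)$ calls at level $q$. Finally, $\sum_q1/h_q=O(1)$. ∎

#### 3) The algorithm

**Theorem 4.** *Let $\varepsilon_0,\dots,\varepsilon_{\log n}\in(0,1]$ have sum $S$. P1 and P2 have deterministic, race-free fork-join algorithms that do not know $M$ or $B$ and have the following properties.*

- *They evaluate each cell once, with $O(n^k)$ work and $n\,2^{O(1+S)}$ time.*
- *They use $O(n^d)$ space, besides $O(\log n)$ words of call frames per thread.*
- *For every $j$, they incur $O(Q^*/\varepsilon_j)$ depth-first cache misses when $M=2^{jd}\ge B^k$.*

*Proof.* Apply TILE recursively. By Lemma 3, the time is $n\,2^{O(g)}$ and the work is $\sum_iO((n/2^{\ell_i})^k)=O(n^k)$. Concurrent tiles of equal size lie on distinct diagonals, so the live counters number $\sum_iO((n/2^{\ell_i})^d)=O(n^d)$. Counters are allocated on the stack.

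For bounded $j$, the cache bound follows from the work bound. Otherwise put $p=j-j_1$ and $w=2^p$. The tall cache gives $B\le w$. Choose $i$ with $\ell_i<p\le\ell_{i+1}$, and put $q=p-\ell_i$. Define the *units* to be the level-$q$ pieces of the tiles of side $2^{\ell_{i+1}}$. If $q<q_0$, take the subtiles of side $2^{\ell_i}=\Theta(w)$ instead.

A unit touches a box of side $O(w)$ in $A$, at most such a box of counters, and $O(w^d)$ words of stack and parameters. These occupy $O(w^d/B)$ cache lines, which fit in the cache if $j_1$ is large enough.

Since $h_q\ge2^{q-q_0}\varepsilon_j$ when $q\ge q_0$, Lemma 3 shows that there are $O(n^k/(\varepsilon_jw^k))$ units. The same count holds trivially when $q<q_0$. Together the units incur $O(n^k/(\varepsilon_jwB))=O(Q^*/\varepsilon_j)$ misses.

Clearing the counters of one of these tiles costs $O(r^d/B+1)$ misses, which totals $O(Q^*)$ because $w\le sr$. By Lemma 3, all other instructions outside units number $O(n^k/(\varepsilon_jw^k))$. ∎

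**Discussions:** Ordinary recursion completes a prescribed region at every level and loses a constant factor in time at each one. A piece completes only what it can and leaves the rest to later pieces. Delays from different levels therefore add, and a constant factor is lost only once per unit of $S$.

### B. The Lower Bound

**Organization:** Lemma 5 is the only place where the fork-join structure is used. It shows that a connected part of a time slab acts as a barrier. Lemmas 6 and 7 show that a fast algorithm has a limited budget for uneven progress and recomputation. Lemmas 8 and 9 show that a region where little of this budget is spent contains many wide barriers, and hence many misses. Theorem 10 sums over the scales.

Put $N=n/2$. We consider only the cells $(x,t)$ with $x\in[N]^d$ and $t\in[N]$. In P1, $(x,t)$ denotes $D[x+t\mathbf 1,t]$. We call $x$ a *line*, and two lines are *neighbors* if they differ by a unit vector. In both problems, for $t\ge2$:

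- **(F1)** Each evaluation of $(x,t)$ reads the result of a preceding evaluation of $(x,t-1)$, called its *source*.
- **(F2)** Each evaluation of $(x,t)$ is preceded by an evaluation of $(y,t-1)$, for every neighbor $y$ of $x$.

For (F2) in P1, the cell $(x+e_a,t-1)$ is an argument of $(x,t)$, and $(x-e_a,t-1)$ is an argument of $(x,t-1)$.

Restrict $\prec$ to the evaluations of these cells. Let $\tau(u)$ be the length of a longest chain ending at $u$. Then $\tau$ increases strictly along $\prec$. Its values lie in $[T]$, where $T$ is $T_\infty$ rounded up to a power of two. Assume the work is at most $bn^k$, and put
$$v_0=\frac N{4T},\qquad \Lambda=\ln(1+1/v_0)=O(\log(2T_\infty/n)).$$

#### 1) Barriers

Call a set of evaluations *connected* if its comparability graph under $\prec$ is connected.

**Lemma 5.** *Let $G$ be connected, and suppose $\tau(u)<\tau(g)<\tau(v)$ for all $g\in G$. If $u$ precedes some element of $G$, and some element of $G$ precedes $v$, then $u\prec v$.*

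*Proof.* This is clear if $|G|=1$. Otherwise take the smallest subtree $U$ of the composition tree that contains $G$. Since $G$ is connected, $U=U_1;U_2$ is serial, and $G$ meets both parts.

If $u\notin U$, then $u$ precedes all of $U$, and so $u\prec v$. The case $v\notin U$ is symmetric. If both lie in $U$, the condition on $\tau$ excludes $u\in U_2$ and $v\in U_1$. So $u\in U_1$ and $v\in U_2$. ∎

#### 2) A budget for irregularity

We build a tree of *groups*. The root consists of all evaluations and has interval $[T]$. For each smaller dyadic interval $I$, the groups with interval $I$ are the connected components of $\tau^{-1}(I)$.

A group $C$ with $|I|>1$ splits into parts $C'$ and $C''$, according to the first and second half of $I$. Its *children* are the groups that make up these parts.

Define the *past* of a group by $P(\text{root})=\emptyset$ and, for a child $G$ of $C$,
$$P(G)=P(C)\ \text{ if }G\subseteq C',\qquad P(G)=P(C)\cup C'\ \text{ if }G\subseteq C''.$$
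The sets $P(C)$, $P(C)\cup C'$ and $P(C)\cup C$ are closed under predecessors. This follows by induction, because nothing in $C''$ precedes anything in $C'$, and different children in the same half are incomparable.

For such a closed set $Z$, let $F_Z(x)$ be the largest $t$ such that $Z$ evaluates $(x,t)$, or 0 if there is none. The *range* of $C$ on line $x$ is the set of cells $(x,t)$ with $F_{P(C)}(x)<t\le F_{P(C)\cup C}(x)$. Its size is the *thickness* $\mu_C(x)$. Also put
$$\mu'_C=F_{P(C)\cup C'}-F_{P(C)},\qquad\mu''_C=\mu_C-\mu'_C.$$

**Lemma 6.**

1. *Each of $\mu_C,\mu'_C,\mu''_C$ changes by at most 2 between neighboring lines.*
2. *$\mu'_C(x)$ is the largest thickness on $x$ of a child in $C'$, or 0 if there is none. The ranges of these children begin at the same cell. The same holds for $\mu''_C(x)$ and $C''$.*
3. *$C$ contains a chain that evaluates its range on $x$, in which each element is the source of the next. In particular, $\mu_C(x)\le|I|$.*

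*Proof.* By (F2), each $F_Z$ changes by at most 1 between neighbors. This gives (1). Children in the same half have the same past, and $F_{Z\cup Z'}=\max(F_Z,F_{Z'})$. This gives (2). For (3), take an evaluation in $C$ of the top cell of the range and follow sources. They stay in $P(C)\cup C$, and those in the range cannot lie in $P(C)$. ∎

In each half of positive thickness, let line $x$ *choose* a thickest child, with ties broken once and for all. The ranges of the chosen children partition the range of $C$.

Let $\nu_C(x)$ be the number of distinct cells of line $x$ evaluated in $C$. For a non-leaf group with interval $I$, define the *duplication* and the *cost* by
$$\delta_C(x)=\sum_{G\text{ child of }C}\nu_G(x)-\nu_C(x),\qquad
\kappa_C(x)=\frac{(\mu'_C(x)-\mu''_C(x))^2}{\mu_C(x)+v_0|I|}+\delta_C(x).$$
A cell evaluated in $i\ge1$ children contributes $i-1$ to $\delta_C(x)$.

**Lemma 7.** $\sum_{C,x}\kappa_C(x)=O(b\Lambda n^k)$.

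*Proof.* The sum of all $\delta_C(x)$ telescopes to at most the number of evaluations, which is at most $bn^k$.

For $v\in[0,1]$, let $\varphi(v)=v\ln\frac{1+v_0}{v+v_0}$. Then $0\le\varphi(v)\le\Lambda v$, and the second derivative of $\varphi$ is at most $-1/(v+v_0)$. Put $\Phi_C(x)=|I|\,\varphi(\mu_C(x)/|I|)$.

Fix $C$ and $x$, and omit them from the notation. By the bound on the second derivative, the chosen children have total potential
$$\frac{|I|}2\Big(\varphi\big(2\mu'/|I|\big)+\varphi\big(2\mu''/|I|\big)\Big)\le\Phi-\frac{(\mu'-\mu'')^2}{4(\mu+v_0|I|)}.$$
By Lemma 6, the range of any other child lies in the range of a chosen one. So the other children have total thickness at most $\delta$, and total potential at most $\Lambda\delta$.

Now sum over all $C$ and $x$. Potentials are nonnegative, and those of the root total at most $\Lambda N^k$. Hence the first terms of the costs total at most $4\Lambda(N^k+bn^k)$. ∎

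#### 3) Blocks

Put $\lambda=8d$. At scale $j$ put $W=2^{j+2}$, so that $M\le W^d/4$. We consider only scales with $\lambda W\le N$. Partition the lines into cubes of side $W$.

A *block* is a pair $(C,J)$, where $C$ is a group with interval $I$ and $J$ is one of these cubes, such that
$$v_0|I|\le4\lambda W,\qquad \tfrac34\lambda W\le\mu_C(x)\le\tfrac{17}4\lambda W\quad\text{for all }x\in J.\tag{2}$$

**Lemma 8.** *At all but $O(b\Lambda)$ of these scales, there is a family of at least $N^k/(8\lambda W^k)$ blocks in which blocks with the same cube have disjoint intervals.*

*Proof.* For a line $x$, descend from the root through its chosen children. Stop at a group as soon as it is *slow*, meaning $\mu<v_0|I|$, or has $\mu\le4\lambda W$. The stopping groups have disjoint intervals, and their thicknesses sum to $N$. The slow ones contribute at most $v_0T=N/4$. Call any other stopping group *thin* if $\mu<\lambda W$, and *usable* otherwise.

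A thin group $G$ is not the root. Its parent $C$ is not slow, and $\mu_C>4\lambda W>4\mu_G$. Hence $|\mu'_C-\mu''_C|>\mu_C/2$, and so $\kappa_C(x)\ge\mu_C/8$.

The pair $(C,x)$ determines $G$, which is thin for $x$ at no more than $\log_2(\mu_C/\mu_G)$ scales. Its total contribution over all scales is thus at most
$$\mu_G\log_2(\mu_C/\mu_G)\le\mu_C\le8\kappa_C(x).$$
By Lemma 7, the thin groups of all lines have total thickness above $N^k/4$ at only $O(b\Lambda)$ scales.

At any other scale, the usable groups have total thickness at least $N^k/2$. In each cube $J$, take the line with the largest usable total, and pair its usable groups with $J$. Thickness varies by at most $2dW=\lambda W/4$ across $J$, so (2) holds. This gives at least $(N^k/2)/(W^d\cdot4\lambda W)$ blocks. ∎

Fix a block $(C,J)$ and an integer $m\ge3$. Put $\rho_i=\lambda W/2^i$ and $h=\rho_m$, and assume $h\ge32$.

For $0\le i<m$, let $E_i$ be the sum of $\kappa_G(x)$ over all pairs in which $x\in J$, $G$ is a descendant of $C$ at depth $i$, and
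$$\tfrac12\rho_i\le\mu_G(x)\le\tfrac92\rho_i.\tag{3}$$
The *charge* of the block is
$$E=\sum_{i<m}2^{-(m-i)/2}E_i=\sum_{i<m}(h/\rho_i)^{1/2}E_i.$$

**Lemma 9.** *There is a constant $\gamma>0$ with the following property. If $E\le\gamma W^k/2^m$, then every schedule loads at least $2^mW^d/32$ distinct results into the cache, each produced in $C$ on a line of $J$.*

*Proof.* Put $X=2^mE/W^k$. Cut the interval $I$ of $C$ into $2^m$ equal *slots*. This is possible because $|I|\ge\frac34\lambda W\ge2^m$.

A slot determines dyadic intervals $I=I_0\supset\dots\supset I_m$. A line $x\in J$ follows its chosen children $C=C_0(x)\supseteq C_1(x)\supseteq\cdots$ through these intervals, for as long as they exist.

*Step 1: most rows stay together.* A *row* is a set of $W$ lines of $J$ that differ in only one coordinate. Put $\beta_i=2^{-(m-i)/6}/40$, so that $\sum_{i<m}\beta_i<1/4$.

Fix a slot. A row that has passed all steps before $i$ has a common group $C_i$. It *passes* step $i$ if both of the following hold:

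- (a) $|\mu'_{C_i}-\mu''_{C_i}|\le\beta_i\rho_i$ on every line of the row;
- (b) all its lines choose the same child with interval $I_{i+1}$.

A row *survives* if it passes all $m$ steps.

Under (a), the ratio $\mu_{C_i}(x)/\rho_i$ changes by at most $\beta_i$ from one step to the next. By (2), a row that reaches step $i\le m$ therefore satisfies (3) on all its lines. Also $v_0|I_i|\le4\rho_i$ and $W\ge\rho_i/\lambda$.

Suppose (a) fails at a line $x$. By Lemma 6(1), the difference is at least $\beta_i\rho_i/2$ within distance $\beta_i\rho_i/8$ of $x$. So $\Omega(\beta_i\rho_i)$ lines of the row each have cost $\Omega(\beta_i^2\rho_i)$ at $C_i$.

Suppose (a) holds and (b) fails. Then two neighbors $x,y$ choose different children, each of thickness at least $\rho_i/4$ on the line that chose it. Within distance $\rho_i/32$ of $x$, both children have thickness at least
$$\rho_i/4-2-\rho_i/16\ge\rho_i/8.$$
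Their ranges begin at the same cell. So $\delta_{C_i}\ge\rho_i/8$ on $\Omega(\rho_i)$ lines of the row.

In both cases the row contributes $\Omega(\beta_i^3\rho_i^2)$ to $E_i$ at $C_i$. The failure affects at most $2^{m-i}$ slots, and each line lies in $d$ rows. Among the $dW^{d-1}2^m$ pairs of a row and a slot, the fraction that do not survive is therefore
$$O\Big(\frac1{W^{d-1}2^m}\sum_{i<m}\frac{2^{m-i}E_i}{\beta_i^3\rho_i^2}\Big)
=O\Big(\frac{2^m}{W^k}\sum_{i<m}2^{-(m-i)/2}E_i\Big)=O(X).$$

*Step 2: most chains follow their rows.* For each $x\in J$, fix a chain $\Gamma_x$ in $C$ as in Lemma 6(3). Call $x$ *stray* for a slot if it lies on a surviving row but $\Gamma_x$ misses $C_m(x)$.

In that case the range of $C_m(x)$ has at least $h/2$ cells, and $\Gamma_x$ evaluates all of them. Each of these evaluations lies in $C_i(x)\setminus C_{i+1}(x)$ for some $i<m$. The group $C_{i+1}(x)$ evaluates the same cell. So that cell contributes to $\delta_{C_i(x)}(x)$, and hence to $E_i$.

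For a fixed line, different slots have disjoint ranges. Thus there are at most $2\sum_iE_i/h$ stray pairs of a line and a slot. This is an $O(X)$ fraction of all $W^d2^m$ such pairs.

*Step 3: most chains share a group.* Fix a slot. Let $\alpha$ be its fraction of non-surviving rows, and $\alpha'$ its fraction of stray lines.

Join two independent uniform lines $x,y\in J$ by changing one coordinate at a time. This uses $d$ rows, each uniform in its direction. They all survive with probability at least $1-d\alpha$, and then $C_m(x)=C_m(y)$. Fixing the best $x$, we find one group of this slot that meets at least a $1-d\alpha-\alpha'$ fraction of the chains.

By Steps 1 and 2, the mean of $d\alpha+\alpha'$ over the slots is $O(X)$. Choose $\gamma$ so that $X\le\gamma$ makes this mean at most $1/12$. Then at least half of the slots have a group that meets at least $5/6$ of the chains.

*Step 4: counting loads.* Split these slots, in order, into at least $2^m/8$ consecutive triples. For one triple, with groups $G_1,G_2,G_3$, at least $W^d/2$ chains meet all three groups. On each such chain pick $u_x\in G_1$ and $v_x\in G_3$. Lemma 5, applied to $G_2$, gives $u_x\prec v_y$ for all these $x$ and $y$.

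Consider the moment just after the schedule executes the last $u_x$. No $v_y$ has been executed yet. So each of these chains has a last executed element, whose result its successor must still read. At most $M\le W^d/4$ of these results are in the cache. At least $W^d/4$ of them must be loaded later.

The $\tau$-values of these elements lie in the interval spanned by the triple. Different triples therefore give different results. ∎

#### 4) Summing over scales

**Theorem 10.** *Consider a black-box fork-join computation of P1 or P2 with work at most $bn^k$ and time $T_\infty$. At each scale $j$ choose any schedule and line size, and let $\varepsilon_j$ be the resulting efficiency. Then*
$$\sum_{j=0}^{\log n}\varepsilon_j=O\big(b\log(2T_\infty/n)\big).$$

*Proof.* Discard the scales with $\varepsilon_j=0$, the $O(1)$ scales with $\lambda W>N$, and the exceptions of Lemma 8. They contribute $O(b\Lambda)$ to the sum.

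At each remaining scale, let $m$ be the least integer with $2^m>2^{k+11}\lambda/\varepsilon_j$. Then
$$h=\lambda W/2^m=\Theta(\varepsilon_j2^j).$$
Scales with $h<32$ have $\varepsilon_j=O(2^{-j})$, so we discard them too. Among scales with the same $h$, we have $\varepsilon_j=\Theta(h2^{-j})$. Keeping only the smallest such $j$ therefore loses only a constant factor. The kept scales have distinct values of $h$, each equal to $\lambda$ times a power of two.

Fix a kept scale and its family from Lemma 8. Suppose at least $N^k/(16\lambda W^k)$ of its blocks satisfy the hypothesis of Lemma 9. Different blocks give different results, since they have disjoint cubes or disjoint intervals. A miss loads at most $B$ results, so
$$BQ\ge\frac{2^mN^k}{512\lambda W}=\frac{2^m}{2^{k+11}\lambda}\cdot\frac{n^k}{2^j}>\frac{n^k}{\varepsilon_j2^j}.$$
This contradicts the definition of $\varepsilon_j$. So at least $N^k/(16\lambda W^k)$ blocks have charge above $\gamma W^k/2^m$. The total charge at this scale is thus $\Omega(\varepsilon_jn^k)$.

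Now fix a pair $(G,x)$ and put $\mu=\mu_G(x)$. At any one scale, its cost enters the charge of at most one block of the family. If it enters at depth $i<m$, then (3) gives $h\le\rho_i/2\le\mu$. Its weight in that charge is
$$(h/\rho_i)^{1/2}=O\big((h/\mu)^{1/2}\big).$$
Over the distinct values $h\le\mu$, these weights sum to $O(1)$. Hence
$$n^k\sum_{j\text{ kept}}\varepsilon_j=O\Big(\sum_{G,x}\kappa_G(x)\Big)=O(b\Lambda n^k)$$
by Lemma 7. ∎

Say that an algorithm has *overhead* $c$ if it incurs at most $cQ^*$ misses on all tall caches with $M$ between a fixed constant and $n^d$.

**Corollary 11.** *For black-box fork-join algorithms that solve P1 or P2 with $O(n^k)$ work:*

1. *For $c\ge1$, overhead $O(c)$ is attainable in time $O(n^{1+O(1/c)})$, and overhead $c$ requires time $\Omega(n^{1+\Omega(1/c)})$.*
2. *The least overhead compatible with time $O(n)$ is $\Theta(\log n)$.*
3. *Time $O(n)$ is compatible with $O(Q^*\log^{1+\zeta}M)$ misses on all these caches, for every fixed $\zeta>0$. It is not compatible with $O(Q^*\log M)$ misses.*
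4. *Matching $Q^*$ within a constant factor at $\ell\ge1$ prescribed scales requires time $\Omega(n\,2^{\Omega(\ell)})$. For tall caches, time $n\,2^{O(\ell)}$ suffices.*

*Proof.* Apply Theorems 4 and 10. For (1) use $\varepsilon_j=1/c$, and for (2) take $c=\Theta(\log n)$. For (3), the series $\sum_j(j+1)^{-1-\zeta}$ converges and $\sum_j(j+1)^{-1}$ diverges. For the upper bound in (4), use $\varepsilon_j=1$ at the prescribed scales and $\varepsilon_j=1/\log n$ elsewhere. ∎

**Discussions:** Part 1 with constant $c$ separates fork-join from ND by a polynomial factor. Part 4 shows that ignorance of the cache is not the cause. A fork-join algorithm pays for each cache size it serves optimally, even when it knows those sizes in advance.

## IV. Conclusion and Related Works

**Concluding Remarks:** For black-box alignment and stencil recurrences, a work-efficient fork-join algorithm has a total cache efficiency of order at most $\log(2T_\infty/n)$. Up to constant factors, it may distribute that total among tall caches as it likes. Dataflow has no such constraint. For these recurrences, this proves the premise on which the ND method was built.

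**Open Problem:** Our lower bound does not cover the general GAP recurrence, where the long-range updates dominate the work. It would be interesting to know whether any asymptotic advantage of ND remains there. It is also open whether Theorem 10 holds when results may be encoded jointly, for example with a random oracle $f$.

**Related Works:** The closest lower bound we know is due to Goodrich, Jacob and Sitchinava [12]. They show that a butterfly network needs span $\Omega(\log n\log\log n)$ with binary forks and no atomic operations. Our bound concerns locality, and it holds even when forks are free.

Papadimitriou and Ullman [13] prove a communication–time tradeoff for the diamond DAG. Brodal and Fagerberg [14] prove limits on serial cache-obliviousness. Neither result distinguishes fork-join from dataflow.

Multiway recursion for these recurrences appears in [4]. It also underlies the network-oblivious stencil algorithm of Bilardi et al. [15], which loses a factor $2^{O(\sqrt{\log n})}$ in its own cost model. Chowdhury et al. [16] remove artificial dependencies by computing launch times for recursive tasks. A scheduler that must enforce those times adds synchronization beyond fork and join, and so falls outside Theorem 10.

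Several of our ingredients have known ancestors. Shifted cuts go back to Hochbaum and Maass [17], and the backward chain in Lemma 2 is Graham's argument [18]. Counting live values on disjoint chains follows Hong and Kung [9]. Dividing one convexity budget among scales is the principle of quantitative differentiation [19].
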